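# Linear versus Neural Operators for Yau–Yau Nonlinear Filtering: Lower Bounds, Feedback, and Exponential Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Yau–Yau filter propagates the coefficients of the conditional density in a fixed basis by a linear recursion. The neural operator filter of Jiao, Chen and Yau replaces the linear forward operator by a nonlinear network. Since the exact operator is linear, one may ask whether a better basis could always do as well. We prove that it cannot. Our main theorem is a lower bound for every mixing filtering system with a bounded sensor. It concerns filters built from layers of linear recursions, with exact real states, arbitrary input-dependent matrices and nonlinear decoders. Unless the size of such a filter is at least a fixed power of the inverse spectral peak of the sensor signal, up to factors involving the signal energy, its estimate becomes almost independent of the state. We apply this to a stable linear signal in dimension $n$ with $2n$ trigonometric sensors. Every layered linear filter of size $2^{n/10}$ becomes asymptotically no better than the constant estimate. A neural operator filter with $4n+1$ collocation points and a network of polynomial size stays within a factor $1+O(1/n)$ of the optimal mean-square error until time $e^n$. No complexity-theoretic assumption is used. The observation record in this example is exponentially long, which is necessary for a separation from this class.

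**Keywords:** State estimation; Nonlinear filtering; Yau–Yau filter; Neural operator; State-space model; Lower bound

## 1. Introduction

Nonlinear filtering recovers the state of a stochastic system from noisy measurements, and it underlies navigation, communication and target tracking. For linear Gaussian systems the Kalman–Bucy filter [1] solves the problem with finitely many statistics. In general no exact finite recursion exists [2], so one must decide what to store and how to update it.

Recursive algorithms can be divided into two groups according to the update. In the first group, the stored vector is multiplied by a matrix that depends on the incoming data but not on the vector itself. Fixed grids and Galerkin methods are of this type. So are the linear recurrent layers of deep state-space models [3], which are now used for state estimation [4, 5]. In the second group, the current estimate determines how the next observation is processed. We call this *feedback*. The extended Kalman filter and the phase-locked loop [6] are examples.

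The Duncan–Mortensen–Zakai (DMZ) equation [7] is linear, so feedback is unnecessary if one can store a whole density. The Yau–Yau filter (YYF) [8] uses this fact to solve the forward Kolmogorov equation (FKE) off-line on a basis. Much effort has gone into the choice of that basis, including spectral functions [9], proper orthogonal decomposition [10] and bases evolved by neural solvers [11].

Jiao, Chen and Yau [12] recently introduced the neural operator filter (NOF), in which a network replaces the FKE solution operator; see also [13]. One of their motivations is the cost of basis projection in high dimension. They give an approximation bound and report faster computation than a Legendre–Galerkin filter. This leaves a basic question open. Is a nonlinear surrogate ever substantially more powerful than the *best* linear one, when only the state estimate is required?

The contributions of this paper are the following.

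- We prove a lower bound for layered linear filters of any depth, valid for every mixing system with a bounded sensor (Theorem 5). Below the size threshold, $L$ layers lose the signal within $O(L)$ mixing times.
- For a family of trigonometric sensors, we construct an asymptotically optimal neural filter with $n$ stored numbers. For phase sensors it fits the NOF recursion with $4n+1$ points (Theorem 6).
- We deduce exponential separations between the two groups (Theorem 9). On one example, YYF needs $2^{(1/2-o(1))n}$ basis functions for every choice of basis (Corollary 10).

Earlier separations of state-space models from nonlinear recurrent networks, such as [14], concern worst-case discrete tasks. They restrict the matrices and the precision, and they assume that certain complexity classes differ. Communication arguments give unconditional bounds for finite-precision transformers [15] and for mergeable data summaries [16]. To our knowledge, no unconditional separation was known for a statistical filtering task with exact real states and unrestricted matrices.

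Several ingredients of our proof are known. Compression of a real parameter by a covering argument follows [17–19]. Lemma 4 and the product structure of protocols are in the tradition of communication-constrained estimation [20–22]. The new step is to combine these tools layer by layer with the mixing of the signal, so that the errors add. The filter in our upper bound is a multidimensional phase-locked loop.

Section 2 states the filtering problem, and Section 3 defines the two classes of algorithms. Section 4 contains the lower and upper bounds. Section 5 applies them to two examples, and Section 6 concludes. All proofs are in the Appendix.

**Mathematical Notations:** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\mu-\pi\|_{\rm TV}=\sup_E|\mu(E)-\pi(E)|$. The law $\mathcal N(\xi,I)$ is denoted by $\gamma_\xi$, and $\gamma=\gamma_0$. The letters $c,C$, when used as constants, are positive and absolute, and they may change from line to line.

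## 2. Basic concepts and Preliminaries

We consider the time-invariant system
$$
dx(t)=f(x(t))\,dt+dw(t),\qquad dy(t)=h(x(t))\,dt+dv(t),\qquad y(0)=0. \tag{1}
$$
Here $x\in\mathbb R^n$, $y\in\mathbb R^m$, and $w,v$ are independent standard Brownian motions, independent of $x(0)$. The signal is assumed to be a well-defined Markov process, with transition kernel $\mathsf P_t$. The optimal estimate is $\bar x(t)=\mathbb E[x(t)\mid y(s),\,s\le t]$.

Fix a step $0<\Delta\le1$. Put $\tau_k=k\Delta$ and $\delta y_k=y(\tau_k)-y(\tau_{k-1})$. YYF approximates the unnormalized conditional density by
$$
u_k=e^{h\cdot\delta y_k}\,\mathcal G^\dagger u_{k-1},
$$
where $\mathcal G^\dagger$ is the time-$\Delta$ solution operator of the FKE. After projection onto $D$ fixed basis functions, this becomes
$$
c_k=M(\delta y_k)\,c_{k-1},\qquad \hat x_k=\frac{Fc_k}{\ell\cdot c_k},\qquad c_k\in\mathbb R^D. \tag{2}
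$$
The vector $\ell$ and the matrix $F$ contain the masses and first moments of the basis functions. We set $\hat x_k=0$ if the denominator vanishes.

Our lower bound uses three assumptions.

**(A1)** $|h|\le a$ for some $a\ge1$.

**(A2)** The signal has an invariant probability measure $\mu$, and for some $T\ge1$,
$$\sup_{s\ge0}\ \mathbb E\,\|\mathsf P_T(x(s),\cdot)-\mu\|_{\rm TV}\le\beta .$$

**(A3)** For some $\Lambda\in(0,1]$, the stationary signal satisfies
$$
\mathbb E\Big(\int_0^2 g(s)\cdot h(x(s))\,ds\Big)^2\le\Lambda\int_0^2|g(s)|^2ds\qquad\text{for all }g\in L^2([0,2];\mathbb R^m).
$$

If $h(x(t))$ is centered and has a spectral density matrix, any bound on the norm of that matrix gives the inequality in (A3). Thus a small $\Lambda$ means that the sensor signal lies below the noise at each frequency and in each direction. Its total power can still be large.

## 3. Linear and neural filter algorithms

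### 3.1. Layered linear filters

A *decoder of cost $p\ge1$* is an algebraic computation tree of depth at most $p$ with input in $\mathbb R^D$. Arbitrary real affine functions of the input are available for free. Each node performs one operation $+,-,\times,\div$ on available values, or branches on the sign of one of them. Division by zero is not allowed. The output is the label of the leaf that is reached.

For example, a ReLU network followed by clipping and rounding is a decoder. Its cost is of the order of its number of weights plus the number of output bits.

**Definition 1.** A *layered linear filter* of depth $L$, width $D$ and cost $p$ is a recursion
$$
c_k^l=M_k^l(\delta y_k,o_k^1,\dots,o_k^{l-1})\,c_{k-1}^l,\qquad o_k^l=\rho_k^l(c_k^l),\qquad l=1,\dots,L, \tag{3}
$$
with estimate $\hat x_k=o_k^L\in\mathbb R^n$. The initial states $c_0^l\in\mathbb R^D$ are deterministic. The $M_k^l$ are arbitrary Borel functions with values in $\mathbb R^{D\times D}$, and the $\rho_k^l$ are decoders of cost $p$.

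**Remark 2.** The matrices need not be bounded, positive, commuting, or even computable. The states are exact real vectors, and only the decoded outputs have finite precision. A constant coordinate gives affine recursions. Up to rounding of the estimate, the case $L=1$ contains (2) for every basis and every projection. The case $L>1$ contains deep selective state-space models with exact recurrences. The essential restriction is that a layer cannot use its own output, or that of a higher layer, to choose its matrix. In particular, a basis that is moved according to the current estimate uses feedback and is not covered.

### 3.2. Methodology for the neural filter

On collocation points $x^{(1)},\dots,x^{(D)}$, the on-line recursion of [12] is
$$
u_k(j)=e^{h(x^{(j)})\cdot\delta y_k}\;\mathcal G_\theta\Big(\frac{u_{k-1}}{\sum_i u_{k-1}(i)}\Big)(j),\qquad
\hat x_k=\frac{\sum_j x^{(j)}u_k(j)}{\sum_j u_k(j)} . \tag{4}
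$$
If $\mathcal G_\theta$ is a matrix, the normalization cancels and (4) is an instance of (2).

We shall construct a nonlinear $\mathcal G_\theta$ for a specific family of systems. Let $1\le q\le n$ and $\alpha=n^2$, and take
$$
f(x)=Ax,\quad x(0)=0,\quad h(x)=\alpha\sqrt{n/q}\;\phi(x)^{\otimes q},\quad \phi(x)=n^{-1/2}(\cos x_i,\sin x_i)_{i\le n}. \tag{5}
$$
Then $m=(2n)^q$ and $|h|^2=n^5/q$. For $q=1$, the sensors are simply $\alpha\cos x_i$ and $\alpha\sin x_i$. The matrix $A$ is Hurwitz, and we write $\sigma^2=\int|x|^2d\mu$. Thus $\sigma^2$ is the stationary mean-square error of the constant estimate $0$.

The feedback filter is
$$
\hat x_k=\Pi\big(\hat x_{k-1}+\Delta A\hat x_{k-1}+\alpha^{-1}\nabla h(\hat x_{k-1})^\top\delta y_k\big),\qquad \hat x_0=0, \tag{6}
$$
where $\Pi$ is the projection onto $[-n\sigma,n\sigma]^n$. It correlates the new observation only with the sensor directions that are relevant at the current estimate.

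## 4. Theory

We first show that the action of a linear recursion over a block of observations has a short description. We then bound the information that such a description carries about the signal. These two facts lead to the main lower bound. Finally, we analyze the filter (6).

### 4.1. Finite descriptions of the forward operator

Over a block of any length, one layer of (3) acts through a single matrix $W$. Its later outputs depend on $W$ in the way described by the next lemma (proof in Appendix A.1).

**Lemma 3.** *Let $\rho_1,\dots,\rho_N$ be decoders of cost $p$. Let $Z=(c,F_1,\dots,F_N)$ be random, with $c\in\mathbb R^D$ and $F_k\in\mathbb R^{D\times D}$. Define*
$$
\Omega(W,Z)=\big(\rho_k(F_kWc)\big)_{k\le N},\qquad d(W,W')=\mathbb P\big(\Omega(W,Z)\ne\Omega(W',Z)\big).
$$
*For $0<\eta\le1/2$, the space $\mathbb R^{D\times D}$ has a Borel partition into at most*
$$\mathcal N=\exp\big(CD^2(p+\log(ND/\eta))\big)$$
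*sets of $d$-diameter at most $\eta$.*

### 4.2. Information carried by a finite description

An observed event has nearly the same probability for most signal paths, unless the event is extremely rare (proof in Appendix A.2).

**Lemma 4.** *Let $\xi$ be a random vector with $\mathbb E(\theta\cdot\xi)^2\le\Lambda|\theta|^2$ for all $\theta$. For every fixed Borel set $S$ with $\gamma(S)>0$,*
$$
\mathbb E\Big(1-\frac{\gamma_\xi(S)}{\gamma(S)}\Big)_+\le4\Big(\Lambda\log\frac1{\gamma(S)}\Big)^{1/4}+\mathbb P(|\xi|^2>2).
$$

It is essential that $S$ is chosen without knowledge of $\xi$. A filter with feedback escapes the lemma, because it already knows approximately where the signal is.

### 4.3. Lower bound for layered linear filters

The following is our main theorem (proof in Appendix A.3).

**Theorem 5.** *Assume (A1)–(A3). Consider any layered linear filter of depth $L$, width $D$ and cost $p$. Put*
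$$
B=3La^2T,\qquad H=D^2\Big(p+B+\log\frac{D}{\Lambda\Delta}\Big).
$$
*For every grid time $\tau_k\ge3(L+1)T$, there is a probability measure $\pi$ such that*
$$
\big\|\operatorname{Law}(\hat x_k,x(\tau_k))-\pi\otimes\mu\big\|_{\rm TV}
\le(L+1)\beta+CB\,(LH\Lambda)^{1/4}+Bm\Lambda\,\mathbf 1_{\{a^2\Delta>1\}}. \tag{7}
$$

The bound is uniform in time, and it allows the initial state to be known exactly. The number of samples enters only through $\log(1/\Delta)$. Since (7) asserts near independence, no further processing of the estimate can recover the state.

### 4.4. Approximation error of the neural filter

The size of a network is its number of nonzero weights. The next theorem is proved in Appendix A.4.

**Theorem 6.** *Consider (5) with $n$ sufficiently large, $\|A\|\le3$ and $n/2\le\sigma\le5^n$. Let $\Delta=\Delta_*:=(n^6\sigma)^{-1}$.*

1. *There is a ReLU network $\mathcal F$ of size at most $mn^C$ such that the filter $\hat x_k=\mathcal F(\hat x_{k-1},\delta y_k)$, $\hat x_0=0$, satisfies*
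$$
\mathbb E|\hat x_k-x(\tau_k)|^2\le\frac{1+C/n}{n}\qquad\text{for all }\tau_k\le e^n. \tag{8}
$$
2. *If $q=1$, then (8) is also attained by the NOF recursion (4), with $4n+1$ collocation points and a ReLU network $\mathcal G_\theta$ of size at most $n^C$.*
3. *The optimal filter satisfies $\mathbb E|\bar x(t)-x(t)|^2\ge(1-C/n^2)/n$ for all $t\ge1$.*

## 5. Benchmark examples

We apply the theory to two instances of (5). The first spreads the sensor signal over many frequencies, and the second spreads it over many sensors.

**Example 7 (Phase sensors).** Let $q=1$. Let $J$ be the shift matrix, with $(Jx)_i=x_{i+1}$ and $(Jx)_n=0$. Let $V$ be any orthogonal matrix that maps $(1,\frac12,\dots,2^{1-n})$ to a positive multiple of $(1,\dots,1)$. Take
$$A=V(-I+2J)V^\top .$$
All eigenvalues of $A$ equal $-1$, and $\|A\|\le3$. The drift amplifies the noise, so that $c\,4^nn^{-3/2}\le\sigma^2\le n16^n$.

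**Example 8 (Tensor sensors).** Take $A=-I/n$ and $q_0\le q\le c_0n$, where $q_0$ and $c_0$ are absolute constants fixed in the proof. The coordinates are independent Ornstein–Uhlenbeck processes, and $\sigma^2=n^2/2$.

Theorem 6 applies to both examples. The next two results are proved in Appendices A.5 and A.6.

**Theorem 9.** *Let $n$ be sufficiently large. In Example 7, put $s=2^{n/10}$ and let $e^{-s}\le\Delta\le1$. In Example 8, put $s=(n/q)^{q/20}$ and let $e^{-s}\le\Delta\le n^{-5}$. Then every layered linear filter with $L,D,p\le s$ satisfies*
$$
\mathbb E|\hat x_k-x(\tau_k)|^2\ge(1-1/n)\,\sigma^2\qquad\text{for all }\tau_k\ge12n^2L .
$$

Both ranges of steps contain $\Delta_*$, and $12n^2s=o(e^n)$. Hence the two classes can be compared on the same data and at the same times.

**Corollary 10.** *In Example 7, fix $\vartheta<1/2$ and $K\ge1$, and let $e^{-n^K}\le\Delta\le1$. Every filter (2) with $D\le2^{\vartheta n}$, for arbitrary $M,F,\ell$ and without rounding, has mean-square error at least $(1-o(1))\sigma^2$ at all grid times after $48n$.*

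**Table 1.** Proved bounds for Example 7, with $\Delta=\Delta_*$ and $12n^2L\le\tau_k\le e^n$.

| Method | Size | Mean-square error |
|---|---|---|
| Optimal filter | unrestricted | $(1+O(1/n))/n$ |
| NOF recursion (4) | $4n+1$ points, $n^C$ weights | $(1+O(1/n))/n$ |
| YYF, any fixed basis | $D\le2^{0.49n}$ | $\ge(1-o(1))\sigma^2$ |
| Layered linear filter | $L,D,p\le2^{n/10}$ | $\ge(1-1/n)\sigma^2$ |

**Remark 11.** A single linear layer of width $mN+1$ can store a record of $N$ increments. Its decoder can then run the network of Theorem 6 for $N$ steps. In Example 7 this gives an asymptotically optimal layered linear filter of size $2^{O(n)}$ up to time $e^n$. The exponential order in Theorem 9 is therefore correct.

The same observation shows that an exponential separation from this class requires an exponentially large record. In Example 7, the sampling rate $1/\Delta_*$ is exponential. In Example 8 with $q$ proportional to $n$, the sampling rate is polynomial, but the number of sensors is at least exponential. There the separation is in memory. For fixed $q$, the neural filter of Example 8 has polynomial cost per unit time and stores $n$ numbers, while a layered linear filter needs size at least $(n/q)^{q/20}$.

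## 6. Conclusion

Although the DMZ equation is linear, its efficient finite approximations may have to be nonlinear. When the sensor signal is spread below the noise level, no choice of fixed basis replaces feedback, and neither does a deep stack of linear recursions. The NOF recursion can supply this feedback with exponentially fewer parameters.

The results have two limitations. The network of Theorem 6 is constructed explicitly. It is not a Fourier neural operator fitted to the FKE, and we make no claim that training will find it. Also, Theorem 5 says nothing about the low-dimensional cubic sensors of [12], which are unbounded and whose signals lie above the noise level.

## References

[1] R. E. Kalman, R. S. Bucy, New results in linear filtering and prediction theory, J. Basic Eng. 83 (1961).

[2] M. Hazewinkel, S. I. Marcus, H. J. Sussmann, Nonexistence of finite-dimensional filters for conditional statistics of the cubic sensor problem, Systems Control Lett. 3 (1983).

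[3] A. Gu, T. Dao, Mamba: Linear-time sequence modeling with selective state spaces, arXiv:2312.00752.

[4] Z. Liu, H. Walker, R. Jain, Model-free neural filtering: A comparison with classical filters in nonlinear systems, arXiv:2601.21266.

[5] V. Andrieu, P. Bernard, L. Brivadis, L. Praly, C. Wolf, Provable state estimation with recurrent models, arXiv:2611.09217.

[6] A. J. Viterbi, Principles of Coherent Communication, McGraw-Hill, 1966.

[7] M. Zakai, On the optimal filtering of diffusion processes, Z. Wahrsch. Verw. Gebiete 11 (1969).

[8] S.-T. Yau, S. S.-T. Yau, Real time solution of the nonlinear filtering problem without memory II, SIAM J. Control Optim. 47 (2008).

[9] X. Luo, S. S.-T. Yau, Complete real time solution of the general nonlinear filtering problem without memory, IEEE Trans. Automat. Control 58 (2013).

[10] Z. Wang, X. Luo, S. S.-T. Yau, Z. Zhang, Proper orthogonal decomposition method to nonlinear filtering problems in medium-high dimension, IEEE Trans. Automat. Control 65 (2020).

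[11] J. Shi, X. Jiao, S. S.-T. Yau, DGLG: A novel deep generalized Legendre–Galerkin approach to optimal filtering problem, IEEE Trans. Automat. Control 70 (2025).

[12] X. Jiao, X. Chen, S. S.-T. Yau, Neural operator approximation for Yau–Yau nonlinear filtering: Stability, approximation, and fast computation, arXiv:2611.20598.

[13] X. Jiao, Operator approximation methods for nonlinear filtering, arXiv:2612.46039.

[14] W. Merrill, J. Petty, A. Sabharwal, The illusion of state in state-space models, ICML, 2024.

[15] L. Chen, B. Peng, H. Wu, Theoretical limitations of multi-layer Transformer, arXiv:2412.02975.

[16] J. Feldman, S. Muthukrishnan, A. Sidiropoulos, C. Stein, Z. Svitkina, On distributing symmetric streaming computations, ACM Trans. Algorithms 6 (2010).

[17] R. M. Dudley, Central limit theorems for empirical measures, Ann. Probab. 6 (1978).

[18] P. W. Goldberg, M. R. Jerrum, Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers, Mach. Learn. 18 (1995).

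[19] I. Kremer, N. Nisan, D. Ron, On randomized one-round communication complexity, Comput. Complexity 8 (1999).

[20] O. Shamir, Fundamental limits of online and distributed algorithms for statistical learning and estimation, NeurIPS, 2014.

[21] M. Braverman, A. Garg, T. Ma, H. L. Nguyen, D. P. Woodruff, Communication lower bounds for statistical estimation problems via a distributed data processing inequality, STOC, 2016.

[22] Y. Han, A. Özgür, T. Weissman, Geometric lower bounds for distributed parameter estimation under communication constraints, COLT, 2018.

[23] R. Pollack, M.-F. Roy, On the number of cells defined by a set of polynomials, C. R. Acad. Sci. Paris Sér. I 316 (1993).

[24] D. Elbrächter, D. Perekrestenko, P. Grohs, H. Bölcskei, Deep neural network approximation theory, IEEE Trans. Inform. Theory 67 (2021).

[25] B. Z. Bobrovsky, M. Zakai, A lower bound on the estimation error for certain diffusion processes, IEEE Trans. Inform. Theory 22 (1976).

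## Appendix A. Proofs

### A.1. Proof of Lemma 3

We use the following form of Warren's theorem [23]. A family of $r$ real polynomials of degree at most $d_0$ in $v$ variables has at most $(Crd_0)^v$ sign patterns in $\{-,0,+\}^r$.

Suppose that $W_1,\dots,W_K$, $K\ge3$, have pairwise distances greater than $\eta/2$. Draw $r=\lceil4\eta^{-1}\log K\rceil$ independent copies of $Z$. A given pair of matrices has equal outputs on all copies with probability at most $e^{-r\eta/2}\le K^{-2}$. Hence some draw distinguishes all pairs. Fix that draw.

A decoder has at most $3^p$ branching nodes. Each tested value is a quotient of polynomials of degree at most $2^p$ in the input, and the input $F_kWc$ is linear in $W$. The outputs on the fixed draw are therefore determined by the signs of at most $2rN3^p$ polynomials in the $D^2$ entries of $W$. Thus $K\le(CrN6^p)^{D^2}$.

Since $D^2\log\log K\le\frac12\log K+D^2\log(2D^2)$, this gives $K\le\mathcal N$. The closed balls of radius $\eta/2$ around a maximal separated family are Borel and cover the space. Making them disjoint gives the partition. $\square$

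### A.2. Proof of Lemma 4

Put $E_\xi(z)=e^{\xi\cdot z-|\xi|^2/2}$ and $\psi_\xi=\min(E_\xi,\Gamma)$, where $\Gamma>0$. We have $(E_\xi-\Gamma)_+\le E_\xi^2/(4\Gamma)$. Hence $\gamma(\psi_\xi)\ge1-e^2/(4\Gamma)$ when $|\xi|^2\le2$. For such $\xi$,
$$
\Big(1-\frac{\gamma_\xi(S)}{\gamma(S)}\Big)_+\le\frac{e^2}{4\Gamma}+\big(\gamma(\psi_\xi)-\gamma(\psi_\xi\mid S)\big)_+ .
$$
Let $I(\xi)$ be the indicator that the last term is positive, and put $\Psi(z)=\mathbb E[I(\xi)\psi_\xi(z)]$. The expectation of that term equals $\gamma(\Psi)-\gamma(\Psi\mid S)$. Moreover,
$$
|\Psi(z)-\Psi(z')|\le\Gamma\,\mathbb E|\xi\cdot(z-z')|\le\Gamma\sqrt\Lambda\,|z-z'|.
$$
Gaussian concentration gives $\gamma(e^{\lambda(\gamma(\Psi)-\Psi)})\le e^{\lambda^2\Gamma^2\Lambda/2}$. Restrict this integral to $S$, apply Jensen's inequality, and optimize over $\lambda>0$. This yields
$$
\gamma(\Psi)-\gamma(\Psi\mid S)\le\Gamma\sqrt{2\Lambda\log(1/\gamma(S))}.
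$$
After optimizing over $\Gamma$, the event $|\xi|^2\le2$ contributes at most $e\,(2\Lambda\log(1/\gamma(S)))^{1/4}$, and $e\,2^{1/4}<4$. On the complementary event the integrand is at most one. $\square$

### A.3. Proof of Theorem 5

**Step 1: Blocks and auxiliary measures.** A *block* consists of $\lceil1/(a^2\Delta)\rceil$ consecutive steps, so its length lies in $[a^{-2},2]$. Let $t_L$ be the grid time in the statement. Counting backwards, choose $t_0<\dots<t_L$ so that each window $(t_{l-1},t_l]$ is a union of blocks and has length in $[T,3T]$. Put $t_{-1}=0$. Then $t_0\ge T$, and $(t_0,t_L]$ contains at most $B$ blocks and at most $B/\Delta$ steps.

Let $z_j$ be the vector of normalized increments $\delta y_k/\sqrt\Delta$ in block $j$. Given the signal path $x$, the $z_j$ are independent with laws $\gamma_{\xi_j}$, where
$$
\xi_j=\Big(\Delta^{-1/2}\int_{\tau_{k-1}}^{\tau_k}h(x(s))\,ds\Big)_{k\in\text{block }j}.
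$$
For the stationary signal,
$$
\mathbb E(\theta\cdot\xi_j)^2\le\Lambda|\theta|^2,\qquad \mathbb P(|\xi_j|^2>2)\le\varepsilon_0:=m\Lambda\mathbf 1_{\{a^2\Delta>1\}}. \tag{9}
$$
The first bound is (A3) for step functions. For the second, if $a^2\Delta\le1$, then $|\xi_j|^2\le2$ by (A1). Otherwise a block is a single step, and $\mathbb E|\xi_j|^2\le m\Lambda$.

For $-1\le l\le L$, let $\mathbb P_l$ be the law of the system with the sensor switched off after $t_l$:
$$dy=\mathbf 1_{\{t\le t_l\}}h(x)\,dt+dv.$$
Thus $\mathbb P_L$ is the true law up to time $t_L$. Adjoin an array $U$ of independent uniform variables, independent of the system. Let $R_l$ consist of $U$ and all increments up to $t_l$.

**Step 2: Protocols and their product structure.** A *protocol* has $L$ rounds. Put $G_0=U$. In round $l$, each block $j$ after $t_{l-1}$ announces a message $\chi_j^l(z_j,G_{l-1})$, where $\chi_j^l$ is a Borel map with at most $e^b$ values. The variable $G_l$ consists of $R_{l-1}$ and all messages of rounds $1,\dots,l$. For blocks after $t_{l-1}$, define
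$$
S_j^l=\big\{z:\ \chi_j^i(z,G_{i-1})=\chi_j^i(z_j,G_{i-1})\text{ for }1\le i\le l\big\}.
$$
This set is determined by $G_{l-1}$ and the round-$l$ message of block $j$.

Fix $x$ and $R_{l-1}$. Prescribing the messages of rounds $1,\dots,l$ prescribes $G_0,\dots,G_l$. By induction on the round, the event that these messages occur is either empty or equal to
$$
\bigcap_{j\text{ after }t_{l-1}}\{z_j\in S_j^l\}. \tag{10}
$$
Consequently, under each $\mathbb P_r$ and given $(x,G_l)$, the blocks after $t_{l-1}$ are independent. Each has its Gaussian law conditioned on $S_j^l$. Under $\mathbb P_0$ these laws do not involve $x$, so independence also holds given $G_l$ alone.

**Step 3: Simulation of the filter by a protocol.** We construct a protocol with $b\le CH$, and a function $\tilde x$ of $G_L$ that equals the estimate at time $t_L$ except with $\mathbb P_L$-probability $\sqrt\Lambda$.

Work under $\mathbb P_0$, and put $\eta=\Lambda e^{-B}/(2LB)$. Suppose that the rounds before $l$ have been constructed. Suppose also that, for each $i<l$, the outputs of layer $i$ in each block $j$ after $t_{i-1}$ have substitutes that are functions of $(z_j,G_i)$.

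Insert these substitutes into the matrices of layer $l$ after $t_{l-1}$. The resulting matrices in block $j$, and their ordered product $W_j$, are functions of $(z_j,G_{l-1})$. Run layer $l$ with these matrices, starting from its true state at $t_{l-1}$. That state is a function of $R_{l-1}$. The outputs are correct whenever all the lower substitutes are correct.

We now modify the blocks from left to right. In block $j$, we replace the terminal state $W_jc$ by $\widehat W_jc$, where $c$ is the state entering the block after the earlier modifications. Only the outputs from the end of block $j$ onward can change. They have the form $\Omega(W_j,Z)$ of Lemma 3, where $Z$ is a function of $G_{l-1}$ and the data outside block $j$. By Step 2, $Z$ and $z_j$ are conditionally independent given $G_{l-1}$. For $l=1$, this follows directly from the definition of $\mathbb P_0$.

Let $d$ be the pseudometric of Lemma 3 for the conditional law of $Z$. Use previously unused components of $U$ to draw $K=\lceil\mathcal N/\eta\rceil$ independent candidates from the conditional law of $W_j$. Neither conditional law depends on these components. The message of block $j$ is the index of the first candidate within $d$-distance $\eta$ of $W_j$, or $1$ if there is none. Let $\widehat W_j$ be the candidate with that index. All these operations are Borel, since they use only regular conditional laws.

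Let $\pi_i$ be the conditional probabilities of the cells in Lemma 3. The probability that no candidate is close enough is at most
$$\sum_i\pi_i(1-\pi_i)^K\le\mathcal N/K\le\eta .$$
By conditional independence, the modification changes some output with probability at most $2\eta$.

After all modifications, the states of layer $l$ at block endpoints are functions of $G_l$. Its outputs in block $j$ are functions of $(z_j,G_l)$. These outputs are the substitutes for layer $l$, and the induction is complete. We may take $b=\log K\le CH$.

Let $\tilde x$ be the last substitute of layer $L$. It is wrong with $\mathbb P_0$-probability at most $2\eta LB=\Lambda e^{-B}$. By (A1), the density $d\mathbb P_L/d\mathbb P_0$ has second moment at most $e^{a^2(t_L-t_0)}\le e^B$. The Cauchy–Schwarz inequality gives the claimed bound $\sqrt\Lambda$.

**Step 4: Removing the sensor one window at a time.** Let $\varepsilon^{(l)}$ be the total variation distance between the laws of $(x,G_l)$ under $\mathbb P_l$ and $\mathbb P_{l-1}$. Then $\varepsilon^{(0)}=0$.

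Fix $0\le l<L$, and let $\mathcal J$ be the set of blocks in $(t_l,t_{l+1}]$. The pair $(x,R_l)$ has the same law under $\mathbb P_{l+1}$ and $\mathbb P_l$. Hence (10) gives
$$
\varepsilon^{(l+1)}=\mathbb E_l\Phi,\qquad
\Phi=\Big(1-\prod_{j\in\mathcal J}\frac{\gamma_{\xi_j}(S_j^{l+1})}{\gamma(S_j^{l+1})}\Big)_+\in[0,1].
$$
The variable $\Phi$ depends only on the signal in $(t_l,t_{l+1}]$, on $G_l$, and on the messages of round $l+1$.

These messages come from blocks after $t_l$, which are pure noise under both $\mathbb P_l$ and $\mathbb P_{l-1}$. By Step 2, their conditional law given $(x,G_l)$ is the same under the two measures. Therefore
$$\mathbb E_l\Phi\le\varepsilon^{(l)}+\mathbb E_{l-1}\Phi .$$

Under $\mathbb P_{l-1}$, the observations depend on the signal only up to $t_{l-1}$. By the Markov property and (A2), we may replace the signal after $t_l$ by a stationary copy that is independent of $U$ and the observations. This changes the expectation by at most $\beta$. After the replacement, the sets $S_j^{l+1}$ are independent of the $\xi_j$.

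For nonnegative $r_j$ we have $(1-\prod r_j)_+\le\sum(1-r_j)_+$. Lemma 4 and (9) now give
$$
\mathbb E_{l-1}\Phi\le\beta+\sum_{j\in\mathcal J}\Big[4\,\mathbb E_{l-1}\Big(\Lambda\log\frac1{\gamma(S_j^{l+1})}\Big)^{1/4}+\varepsilon_0\Big].
$$

Fix $U$ and all data outside block $j\in\mathcal J$. The messages of block $j$ in rounds $1,\dots,l+1$ then determine all other messages of these rounds. Their level sets partition the range of $z_j$ into at most $e^{Lb}$ cells, and $S_j^{l+1}$ is the cell containing $z_j$. Under $\mathbb P_{l-1}$, the conditional law of $z_j$ is $\gamma$. So the conditional mean of $\log(1/\gamma(S_j^{l+1}))$ is the entropy of this partition, which is at most $Lb$. By Jensen's inequality,
$$
\varepsilon^{(l+1)}\le\varepsilon^{(l)}+\beta+|\mathcal J|\big[4(\Lambda Lb)^{1/4}+\varepsilon_0\big].
$$

**Step 5: Combining the errors.** Summing over the windows gives
$$\varepsilon^{(L)}\le L\beta+4B(\Lambda Lb)^{1/4}+B\varepsilon_0 .$$
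Under $\mathbb P_{L-1}$, the law of $(G_L,x(t_L))$ is within $\beta$ of $\operatorname{Law}(G_L)\otimes\mu$, again by (A2). Let $\pi$ be the law of $\tilde x$ under $\mathbb P_{L-1}$. The left side of (7) is then at most $\sqrt\Lambda+\varepsilon^{(L)}+\beta$. Since $b\le CH$ and $\Lambda\le1$, this proves (7). $\square$

### A.4. Proof of Theorem 6

**Step 1: Sensor identities.** We have
$$h(x)\cdot h(x')=\alpha^2(n/q)\Big(\frac1n\sum_i\cos(x_i-x_i')\Big)^q .$$
Differentiation gives
$$
\nabla h(x')^\top h(x)=\alpha^2g(x-x'),\qquad \nabla h^\top\nabla h=\alpha^2I,\qquad
g(z)=\Big(\frac1n\sum_i\cos z_i\Big)^{q-1}\sin z, \tag{11}
$$
where the sine acts coordinatewise. Since $q\le n$, we have $|g(z)-z|\le|z|^3$ for $|z|\le1$.

**Step 2: Tracking.** We analyze (6) with an additional adapted error inside $\Pi$. We assume that this error has norm at most $\Delta$, as long as all components of the increments so far lie in $[-1/\alpha,1/\alpha]$. Put
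$$
\nu_k=\delta w_k-\alpha^{-1}\nabla h(\hat x_{k-1})^\top\delta v_k,\qquad \zeta_k=(1-\alpha\Delta)\zeta_{k-1}+\nu_k,\qquad\zeta_0=0 .
$$
By (11), the $\nu_k$ are independent with law $\mathcal N(0,2\Delta I)$. Hence $\zeta_k$ is centered Gaussian with covariance at most $2I/(\alpha(2-\alpha\Delta))$.

There are at most $e^{Cn}$ steps up to time $e^n$, and $\mathbb E|x(t)|^2\le\sigma^2$ for all $t$. Gaussian tail bounds and a union bound give an event $\mathcal E$, of probability at least $1-e^{-20n}$, on which at every step
$$
|\zeta_k|\le C_1n^{-1/2},\quad |x(\tau_k)|\le C\sigma\sqrt n,\quad \sup_{\tau_{k-1}\le t\le\tau_k}|w(t)-w(\tau_{k-1})|\le C\sqrt{n\Delta},\quad \|\delta y_k\|_\infty\le\frac1\alpha .
$$
For the last bound, note that $\Delta\le2n^{-7}$. Each of the at most $(2n)^n$ components therefore fails with probability at most $e^{-cn^3}$. On $\mathcal E$, the signal moves by at most $Cn^{-5/2}$ during a step.

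Let $e_k=x(\tau_k)-\hat x_k$. On $\mathcal E$, suppose that $|e_j|\le2C_1n^{-1/2}$ and that $\Pi$ was inactive for all $j<k$. By (11), the error before projection satisfies
$$
e_k=(1-\alpha\Delta)e_{k-1}+\nu_k+\Delta r_k,
$$
where
$$
|r_k|\le1+\sup_{\tau_{k-1}\le t\le\tau_k}\big(3|x(t)-\hat x_{k-1}|+\alpha\,|g(x(t)-\hat x_{k-1})-e_{k-1}|\big)\le C\alpha n^{-3/2}.
$$
Summing the geometric series gives $|e_k-\zeta_k|\le Cn^{-3/2}$. For large $n$, the projection is therefore inactive at step $k$, and the induction continues.

Outside $\mathcal E$ we use $|\hat x_k|\le n^{3/2}\sigma$. By Cauchy–Schwarz, this event contributes at most $Cn^3\sigma^2e^{-10n}$ to the mean-square error. Thus
$$(\mathbb E|e_k|^2)^{1/2}\le(\mathbb E|\zeta_k|^2)^{1/2}+Cn^{-3/2}\le n^{-1/2}+Cn^{-3/2},$$
which is (8).

**Step 3: The network.** By [24], multiplication on $[-R,R]^2$ and the sine and cosine on $[-R,R]$ can be approximated to accuracy $\eta$ by ReLU networks of size polynomial in $\log(R/\eta)$. Each entry of $\nabla h$ is, up to a constant factor, a sum of at most $q$ products of $q$ sines and cosines. The projection $\Pi$ is represented exactly. Approximating each of the at most $mn^C$ operations to accuracy $\Delta/(mn^{C})$, with $C$ large enough, gives an error allowed in Step 2. This proves part 1.

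**Step 4: Realization in the NOF recursion.** Let $q=1$, and let $\mathbf e_i$ be the coordinate vectors. Let $R$ be the smallest multiple of $2\pi$ above $(2n+1)n\sigma$. Encode a vector $z\in[-n\sigma,n\sigma]^n$ by the weights
$$
1\ \text{ at }0,\qquad 1\pm\frac{(2n+1)z_i}{2R}\ \text{ at }\pm R\mathbf e_i,\qquad \Delta\ \text{ at }\pm\frac\pi2\mathbf e_i .
$$
By periodicity, the update in (4) multiplies the first $2n+1$ weights by a common factor. Their ratios therefore still determine $z$. Relative to that factor, the weights at $\pm\frac\pi2\mathbf e_i$ are multiplied by
$$\exp\big(\alpha(-\delta y^{\cos}_i\pm\delta y_i^{\sin})\big).$$
On $\mathcal E$ these numbers lie in $[e^{-2},e^2]$, and their logarithms determine $\delta y$.

Let $\mathcal G_\theta$ recover $(z,\delta y)$, apply (6), and encode the result. Let $u_0$ encode $0$. Apart from the operations of Step 3, this needs reciprocals and logarithms on fixed compact subintervals of $(0,\infty)$. Both are approximated to accuracy $\eta$ by polynomials of degree $O(\log(1/\eta))$. Since $R$ and $1/\Delta$ are at most $e^{Cn}$, a network of size $n^C$ makes the combined encoding, decoding and update error smaller than $\Delta$. We clip its outputs below at $\Delta/2$.

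The vector encoded at step $k$ is then the estimate of Step 2 at step $k-1$. On $\mathcal E$, the barycenter in (4) differs from this vector by at most $C\Delta\sigma\sqrt n$. The delay of one step adds at most $Cn^{-5/2}$ to the error. Outside $\mathcal E$, the barycenter has norm at most $R$. Hence (8) holds, which proves part 2.

**Step 5: The optimal error.** We use the argument of Bobrovsky and Zakai [25]. For a unit vector $\theta$, put $\varphi(s)=\theta\sinh(\alpha s)/\sinh(\alpha t)$ and
$$
\Xi=\int_0^t(\dot\varphi-A\varphi)\cdot dw-\int_0^t(\nabla h(x)\varphi)\cdot dv .
$$
Shift $w$ by $\eta\int(\dot\varphi-A\varphi)\,ds$, and shift $v$ by $-\int(h(x+\eta\varphi)-h(x))\,ds$. This replaces $x$ by $x+\eta\varphi$ and leaves $y$ unchanged. The shifts are adapted and have bounded time derivatives. Differentiating Girsanov's formula at $\eta=0$ therefore gives $\mathbb E[\Xi\mid y(s),\,s\le t]=0$.

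The Itô isometry gives $\mathbb E[(\theta\cdot x(t))\,\Xi]=\theta\cdot\varphi(t)=1$. By (11), for $t\ge1$,
$$
\mathbb E\,\Xi^2=\int_0^t\big(|\dot\varphi-A\varphi|^2+\alpha^2|\varphi|^2\big)ds\le\alpha\coth(\alpha t)+C\le\alpha+C .
$$
By Cauchy–Schwarz, $\mathbb E(\theta\cdot(x(t)-\bar x(t)))^2\ge1/(\alpha+C)$. Summing over an orthonormal basis proves part 3. $\square$

### A.5. Proof of Theorem 9

**Step 1: Mixing.** For $T\ge1$, the covariance of $\mathsf P_T(x,\cdot)$ is at least $\int_0^1e^{-6t}dt\,I\succeq I/7$. Compare $\mathsf P_T(x(t),\cdot)$ with $\mathsf P_T(X,\cdot)$, where $X\sim\mu$. Pinsker's inequality shows that (A2) holds with $\beta=3\sigma\|e^{TA}\|$.

In Example 7,
$$
\|e^{tA}\|\le e^{-t}\sum_{j<n}\frac{(2t)^j}{j!}\le4^ne^{-t/2}.
$$
Hence $\sigma^2\le n16^n$, and $T=8n$ gives $\beta\le e^{-n}$. In Example 8, $T=2n^2$ gives the same bound.

**Step 2: The spectral peak in Example 7.** Keep only the noise in the direction $V\mathbf e_n$. The stationary spectral density of the coordinate $x_i$ then satisfies
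$$
\mathcal S_i(\omega)\ge\frac{4^{n-1}}{(1+\omega^2)^n}\Big|P_i\Big(\frac{1+\mathrm i\omega}2\Big)\Big|^2,\qquad P_i(z)=\sum_{r=1}^nV_{ir}z^{r-1}.
$$
By the choice of $V$, we have $P_i(1/2)\ge n^{-1/2}$. Also $|P_i'(z)|\le16$ for $|z|\le3/4$. Therefore $\mathcal S_i(\omega)\ge c\,4^n/n$ for $|\omega|\le1/(16\sqrt n)$. For $|t|\le2$, it follows that
$$
v_i(t):=\operatorname{Var}(x_i(t)-x_i(0))=\frac1\pi\int_{\mathbb R}(1-\cos\omega t)\,\mathcal S_i(\omega)\,d\omega\ge c\,4^nn^{-5/2}t^2 .
$$
In particular, $\sigma^2\ge\frac14\sum_iv_i(1)\ge c\,4^nn^{-3/2}$.

The process $e^{\mathrm ix_i(t)}$ has correlation function $e^{-v_i(t)/2}$, whose integral over $[-2,2]$ is at most $Cn^{5/4}2^{-n}$. By Young's convolution inequality, the $i$th pair of sensors satisfies (A3) with constant $C\alpha^2n^{5/4}2^{-n}$. Cauchy–Schwarz over the $n$ pairs gives (A3) with $\Lambda=Cn^72^{-n}$.

**Step 3: The spectral peak in Example 8.** Let $X,X'$ be independent with law $\mu$. By Cauchy–Schwarz in time, (A3) holds with constant $2\|\mathbb E\,h(X)h(X)^\top\|$. Bounding the operator norm by the Frobenius norm gives
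$$
2\|\mathbb E\,h(X)h(X)^\top\|\le2\big(\mathbb E(h(X)\cdot h(X'))^2\big)^{1/2}\le2n^5\,\Big\|\frac1n\sum_i\cos(X_i-X_i')\Big\|_{L^{2q}}^q .
$$
The summands are independent and bounded by one, with mean $e^{-n/2}$. By Hoeffding's inequality, the $L^{2q}$ norm is at most $\sqrt{Cq/n}$. We may thus take $\Lambda=2n^5(Cq/n)^{q/2}$, which is at most one for the range of $q$ chosen below.

**Step 4: Near independence.** In both examples, $B\le n^Cs$ and $H\le n^Cs^3$. The condition $\tau_k\ge12n^2L$ implies $\tau_k\ge3(L+1)T$. The last term of (7) vanishes in Example 8, and it is at most $n^Cs\Lambda$ in Example 7. So the right side of (7) is at most
$$
\varepsilon=2se^{-n}+n^Cs^2\Lambda^{1/4}.
$$
In both cases $s\le2^{n/10}$, so the first term is exponentially small.

In Example 7, the second term is at most $n^C2^{-n/20}$. In Example 8, it is at most $n^C(C_2q/n)^{q/40}$ for an absolute constant $C_2\ge1$. Take $c_0=1/(eC_2)$, so that this expression decreases in $q$ for $q\le c_0n$. Then take $q_0$ sufficiently large. In both examples we obtain $\varepsilon\le n^{-3}$ for large $n$.

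**Step 5: The mean-square error.** Couple $(\hat x_k,x(\tau_k))$ with $(Y,X)\sim\pi\otimes\mu$, so that the two pairs agree outside an event $E$ of probability at most $\varepsilon$. Put $\varepsilon'=\mathbb P(E\mid Y)$. The vector $X$ is centered, and $\mathbb E|X|^4\le3\sigma^4$. If $\varepsilon'\le1/2$, minimizing over the value of the estimate and applying Cauchy–Schwarz gives
$$
\mathbb E\big[|X-Y|^2\mathbf 1_{E^c}\mid Y\big]\ge\sigma^2\Big(1-\sqrt{3\varepsilon'}-\frac{\varepsilon'}{1-\varepsilon'}\Big)\ge\sigma^2(1-4\sqrt{\varepsilon'}).
$$
If $\varepsilon'>1/2$, the last lower bound is negative and holds trivially. Jensen's inequality now gives
$$
\mathbb E|\hat x_k-x(\tau_k)|^2\ge(1-4\sqrt\varepsilon)\,\sigma^2, \tag{12}
$$
which proves the theorem. $\square$

### A.6. Proof of Corollary 10

Apply $\Pi$ to the ratio in (2), and round each coordinate to an integer. Call the result $\tilde x_k$. By binary search, this is a decoder of cost $p=O(n^2)$. With $L=1$, $T=8n$ and $\Lambda=Cn^72^{-n}$, the right side of (7) is at most $n^{C+K}2^{-(1-2\vartheta)n/4}+o(1)=o(1)$. By (12),
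$$\mathbb E|\tilde x_k-x(\tau_k)|^2\ge(1-o(1))\sigma^2\qquad\text{for }\tau_k\ge48n .$$
Since $\Pi$ is a contraction,
$$
|\tilde x_k-x(\tau_k)|\le|\hat x_k-x(\tau_k)|+\sqrt n+|x(\tau_k)|\,\mathbf 1_{\{|x(\tau_k)|>n\sigma\}}.
$$
The last two terms have $L^2$ norm at most $\sqrt n+C\sigma/n=o(\sigma)$. The same lower bound therefore holds for $\hat x_k$. $\square$
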